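# THE EXACT WORST-CASE RATE OF GRAPH ESTIMATORS OF FRÉCHET EXPECTATIONS ON CLOSED MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Draw $n$ independent points from a continuous positive density on an unknown compact connected $\mathcal C^2$ manifold without boundary, of dimension $d\ge2$. Assume that the Fréchet expectation is unique and nondegenerate. Aaron and Bodart estimate it from the shortest paths of the $r_n$-neighbourhood graph. For radii between $n^{-1/d+\beta}$ and $n^{-\beta}$, $\beta>0$, we prove that the error of this estimator is almost surely $\mathcal O(h_n)$, where $h_n=r_n+(nr_n^d)^{-1/(d-1)}$. Our main result is the matching lower bound: given such radii and any $a_n\to0$, there are a fixed manifold and a fixed density for which the error is not $\mathcal O(a_nh_n)$, although all the geodesic distances are estimated within $\mathcal O(h_n^2)$. For the data-driven radii of Aaron and Bodart, their exponent $1/(3d)$ can thus be raised to $1/(3(d-1))$ and no further. The best exponent over the whole range of radii is $1/(2d-1)$.

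*Keywords:* Geometric inference; geodesic distance; Fréchet expectations; random geometric graph; lower bound

2020 Mathematics Subject Classification: Primary 62R30; Secondary 62G20; 60D05

## 1. Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an independent sample from a distribution whose support is an unknown compact $d$-dimensional submanifold $M$ of $\mathbb R^D$, with geodesic distance $d_M$. The Fréchet expectation of order $k$ is the point $x^*\in M$ which minimizes $\mathbb E\,d_M(x,X_1)^k$.

Aaron and Bodart [2] estimate $x^*$ in two steps. As in [16], they replace $d_M$ by the shortest-path length in the graph joining the observations at distance at most $r_n$. They then minimize the resulting empirical criterion over the sample. For a $\mathcal C^2$ manifold without boundary, a continuous positive density and a nondegenerate minimum, they obtain the rate $(\ln n/n)^{2/(3d)}$ for the distances and, when $d\ge2$, its square root for $x^*$.

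Better bounds on the distances are now known. Let $\rho_n$ be the Hausdorff distance between $\mathcal X_n$ and $M$. The graph bounds of [2], [5] and [6] are of order $\rho_n^{2/3}$, and [4] gives $\rho_n$ when $M$ is isometric to a convex set. Reconstructing the manifold gives $\rho_n^2$, see [3], and minimax rates for the relative error are found in [1]. The number of edges of shortest paths is studied in [7] and [8]. Fréchet means with estimated distances appear in [9] and [11], but we know of no published lower bound specific to the estimator of [2].

One may suspect that the square root comes only from the proof. Adding a smooth function of size $t$ to a criterion moves a nondegenerate minimum by $\mathcal O(t)$, not by $\sqrt t$, and here the errors are moreover averaged over $n$ destinations. We show that, under the assumptions of [2], the square root is real. This holds for $d\ge2$ and for every order of magnitude of the radius in the range (2.1) below.

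Our examples are built from *fans*, that is, families of thin sheets which all point to one focus close to $x^*$. A path leaving the focus can follow a sheet, whereas an almost straight path leaving a point beside the focus must cross many of them. For small radii, the sheets carry a slightly larger density. Graph paths are straighter there, and the estimator is drawn to the focus. For large radii, the sheets are wrinkles of $M$. They displace $x^*$, but the edges of the graph jump over them.

Section 2 contains the statements, first for the distances and then for the Fréchet expectations. The proofs are in Section 3.

## 2. General framework and main results

Throughout, $d\ge 2$ and $k\ge1$ are integers, and we assume the following.

**(H)** $M\subset\mathbb R^D$ is a compact connected $d$-dimensional $\mathcal C^2$ submanifold without boundary. The $X_i$ have a continuous positive density $f$ with respect to its volume measure.

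### 2.1. Geodesic distances

**Definition 2.1.** A *$\varrho$-chain* is a finite sequence of points of $M$ whose steps have Euclidean length at most $\varrho$. For $x,y\in M$, let $T_\varrho(x,y)\in[0,\infty]$ be the least length of a $\varrho$-chain from $x$ to $y$ whose interior vertices belong to $\mathcal X_n$.

Thus $T_\varrho(X_i,X_j)$ is the estimator of [2]. Let $(r_n)$ be a deterministic sequence such that, for some $\beta>0$ and all large $n$,

$$n^{-1/d+\beta}\le r_n\le n^{-\beta}. \tag{2.1}$$

For $A>1$, put

$$\sigma_n=(nr_n^d)^{-1/(d-1)},\qquad h_n=r_n+\sigma_n,\qquad I_n(A)=[r_n/A,\,Ar_n].$$

Our statements are uniform over $I_n(A)$. They therefore apply to any data-driven radius whose ratio to $r_n$ is almost surely (a.s.) bounded away from $0$ and $\infty$.

**Theorem 2.1.** *Assume (H) and (2.1). For every $A>1$,*

$$\sup_{\varrho\in I_n(A)}\max_{i,j}|T_\varrho(X_i,X_j)-d_M(X_i,X_j)|=\mathcal O(h_n^2)\quad\text{a.s.}$$

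### 2.2. Fréchet expectations

Let

$$\Phi(x)=\mathbb E\,d_M(x,X_1)^k,\qquad \hat\Phi_\varrho(x)=\frac1n\sum_{j=1}^nT_\varrho(x,X_j)^k,$$

and let $\hat x_n(\varrho)$ be any minimizer of $\hat\Phi_\varrho$ over $\mathcal X_n$. We keep the nondegeneracy assumption of [2].

**(A)** $\Phi$ has a single minimizer $x^*$. It is $\mathcal C^2$ near $x^*$, with a positive definite Hessian at $x^*$.

**Theorem 2.2.** *Assume (H), (A) and (2.1). For every $A>1$,*

$$\sup_{\varrho\in I_n(A)}\|\hat x_n(\varrho)-x^*\|=\mathcal O(h_n)\quad\text{a.s.}$$

Our main result is that $h_n$ cannot be replaced by any sequence of smaller order.

**Theorem 2.3.** *Let $(r_n)$ satisfy (2.1), and let $a_n>0$ tend to $0$. There exist $M\subset\mathbb R^{2d+2}$ and $f$ satisfying (H) and (A) such that, a.s., for every $A>1$,*

$$\limsup_{n\to\infty}\ \inf_{\varrho\in I_n(A)}\frac{\|\hat x_n(\varrho)-x^*\|}{a_nh_n}=\infty .$$

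*If $\liminf r_n/\sigma_n=0$, then $M$ can be taken to be an intrinsically flat torus of class $\mathcal C^\infty$.*

Two radii are proposed in [2]. One uses the largest nearest-neighbour link $L_n=\max_i\min_{j\ne i}\|X_i-X_j\|$, and the other the longest edge $\theta_n$ of the minimal spanning tree.

**Corollary 2.1.** *Let $c>0$, let $\varrho_n=cL_n^{2/3}$ or $\varrho_n=c\theta_n^{2/3}$, and put*

$$v_n=\Big(\frac{\ln n}{n}\Big)^{1/3}\ \text{ if } d=2,\qquad v_n=\big(n\ln^2n\big)^{-1/(3(d-1))}\ \text{ if } d\ge3.$$

*Under (H) and (A), $\|\hat x_n(\varrho_n)-x^*\|=\mathcal O(v_n)$ a.s. For every positive $a_n\to0$, there are $M$ and $f$ satisfying (H) and (A) for which, a.s., this error is not $\mathcal O(a_nv_n)$.*

**Corollary 2.2.** *Under (H) and (A), the radius $r_n=n^{-1/(2d-1)}$ gives an error $\mathcal O(n^{-1/(2d-1)})$ a.s. No sequence satisfying (2.1) gives a rate of smaller order valid for all $M$ and $f$ satisfying (H) and (A).*

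**Remark 2.1.** Theorem 2.3 concerns the graph estimator and is not a minimax bound. With the distances of [3], inequality (3.7) below gives the rate $(\ln^2n/n)^{1/d}$. The graph estimator thus loses a power of $n$ in the worst case, for every sequence of radii in the range (2.1). Our example depends on $(r_n)$ and $(a_n)$, but not on $n$. We claim no lower bound when $M$ and $f$ are both smoother than (H) requires.

## 3. Proofs of the results

We drop the index $n$ and write $I=I_n(A)$. Since $A$ is arbitrary, we may enlarge it when convenient. By (2.1), $h$ is at most a negative power of $n$. Since $nr^d\sigma^{d-1}=1$,

$$h\ge n^{-1/(2d-1)}\ge n^{-1/3}. \tag{3.1}$$

The letters $c,C$ denote positive constants independent of $n$, and $\tilde{\mathcal O}$ hides powers of $\ln n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\mathcal O(n^{-a})$ for every $a$. We say that a quantity is $o(h^2)$ w.o.p. if, for each $\xi>0$, its modulus is at most $\xi h^2$ w.o.p. *Nets* have mesh $n^{-2}$ and polynomial cardinality. We set

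$$\Delta=rh^2\ln^5n,\qquad \ell=r\ln^{20}n .$$

We first define $T_\varrho$ from a Poisson process $\mathcal P$ of intensity $nq$. The function $q$ may depend on $n$, but lies between two positive constants. The sample is such a process conditioned to have $n$ points, an event of probability at least $cn^{-1/2}$. Statements which hold w.o.p. survive this conditioning. For instance, w.o.p., $\rho_n\le(\ln^2n/n)^{1/d}=o(r)$.

Among shortest chains we choose one with the fewest vertices. Its nonconsecutive vertices are more than $\varrho$ apart, so it has at most $1+2T_\varrho/\varrho$ steps.

We use three standard facts on $M$; see [3], [5] and [6]. Unit-speed geodesics have uniformly Lipschitz derivatives. Within distance $Cr$ of a point, the projection on its tangent space changes distances by a factor $1+\mathcal O(r^2)$. Finally,

$$\|x-y\|\le d_M(x,y)\le\|x-y\|+C\|x-y\|^3. \tag{3.2}$$

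We begin by bounding the cost of a missing vertex. Thin cylinders are used in a similar way in [7].

**Proposition 3.1.** *The following event $\Omega$ holds w.o.p. For every $\varrho\in I$ and every $\varrho$-chain from $x$ to $y$ with $j$ interior vertices outside $\mathcal P$, the value $T_\varrho(x,y)$ is at most the length of the chain plus $j\Delta$.*

*Proof.* Let $a,b\in M$ with $r/(2A)\le\|a-b\|\le3Ar$. Project on the tangent space at $a$, and cut the projected segment into nine equal parts. Surround parts $2,4,6,8$ by cylinders of radius $r\sigma\ln^2n$. Each cylinder receives on average at least $c\ln^2n$ points, so none is empty w.o.p. One point from each gives a chain from $a$ to $b$ with steps at most $0.4\|a-b\|$ and length at most

$$\|a-b\|+C(r\sigma^2\ln^4n+r^3).$$

Apply this to the pairs of a net, and then move the endpoints. We find that, w.o.p., $T_\varrho(a,b)\le\|a-b\|+\Delta$ whenever $\varrho\in I$ and $\|a-b\|\le2\varrho$; the case $\|a-b\|\le\varrho$ is trivial. Now remove the $j$ vertices one at a time, each time joining the two neighbours in this way. $\square$

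On $\Omega$, by concatenating chains and by subdividing a geodesic,

$$T_\varrho(x,y)\le T_\varrho(x,z)+T_\varrho(z,y)+\Delta,\qquad T_\varrho(x,y)\le(1+\Delta/\varrho)\,d_M(x,y). \tag{3.3}$$

In particular, moving $x$ and $y$ to a net changes $T_\varrho$ by $\mathcal O(\Delta)$. Let $\mu_\varrho(x,y)$ be the lower median of $T_\varrho(x,y)$.

**Proposition 3.2.** *For fixed $x,y\in M$ and $\varrho\in I$, and uniformly in their choice, w.o.p.*

$$|T_\varrho(x,y)-\mu_\varrho(x,y)|\le C\Delta\ln n\,\sqrt{1+d_M(x,y)/r}. \tag{3.4}$$

*The right-hand side is both $\tilde{\mathcal O}(h^2\sqrt r)$ and $o(h^2(d_M(x,y)+\ell))$.*

*Proof.* Talagrand's inequality [15, Theorem 4.1.1] implies the following for events $B,B'$ in a finite product of probability spaces. Suppose each $\omega\in B$ has a nonempty set $J$ of coordinates on which every $\omega'\in B'$ differs from $\omega$ in at least $t\sqrt{|J|}$ places. Then $\mathbb P(B)\mathbb P(B')\le e^{-t^2/4}$.

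We may assume $\|x-y\|>\varrho$. Take as coordinates the restrictions of $\mathcal P$ to the cells of a partition with diameters at most $\varrho$. Let $u$ be the right-hand side of (3.4), and let

$$B=\Omega\cap\{T_\varrho(x,y)\le v\},\qquad B'=\Omega\cap\{T_\varrho(x,y)\ge v+u\}.$$

For $\omega\in B$, let $J$ be the set of cells containing an interior vertex of the shortest chain. Then $|J|\le C(1+d_M(x,y)/r)$, and each cell contains at most two vertices. By Proposition 3.1, every $\omega'\in B'$ differs from $\omega$ in at least $u/(2\Delta)$ of these cells. We may therefore take $t=\ln n$. Conclude by choosing $v=\mu_\varrho$ and $v=\mu_\varrho-u$. $\square$

### 3.1. Proof of Theorem 2.1

We prove that, w.o.p.,

$$|T_\varrho(x,y)-d_M(x,y)|\le Ch^2\,(d_M(x,y)+\ell)\quad\text{for all }x,y\in M,\ \varrho\in I. \tag{3.5}$$

The theorem then follows from the Borel–Cantelli lemma.

The lower bound on $T_\varrho$ comes from (3.2). For the upper bound, monotonicity allows us to take $\varrho=r/A$. By (3.4) and a net, it suffices to show that $\mu_\varrho(x,y)\le(1+Ch^2)d_M(x,y)$. This is clear if $d_M(x,y)\le\varrho$.

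Otherwise, cut a minimizing geodesic $\gamma$ into $m$ arcs of equal length $s\in[\varrho/3,\varrho/2]$. For $0<i<m$, let $W_i$ be the distance between $\mathcal P$ and $\gamma([is-s/4,is+s/4])$. It is attained at points $\gamma(t_i)$ and $\gamma(t_i)+\zeta_i\in\mathcal P$. Put $t_0=0$, $t_m=d_M(x,y)$ and $\zeta_0=\zeta_m=0$.

For $u\le r$, the $u$-neighbourhood in $M$ of such an arc has volume at least $cru^{d-1}$. Hence

$$\mathbb P(W_i>u)\le\exp\big(-c(u/r\sigma)^{d-1}\big).$$

By this bound and Markov's inequality, with probability at least $2/3$ we have $\max_iW_i\le\varrho/8$ and $\sum_i W_i^2\le Cmr^2\sigma^2$. The points $\gamma(t_i)+\zeta_i$ then form a $\varrho$-chain.

Let $U_i$ be the direction of $\gamma(t_{i+1})-\gamma(t_i)$, so that $\|U_i-U_{i-1}\|\le Cr$. We use

$$\|v+\zeta\|\le\|v\|+\langle v/\|v\|,\zeta\rangle+\|\zeta\|^2/(2\|v\|)$$

and sum the linear terms by parts, as in [2]. The length of the chain is at most

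$$d_M(x,y)+Cr\sum_iW_i+\frac Cr\sum_iW_i^2\le d_M(x,y)+Cmrh^2 .$$

Since $mr\le Cd_M(x,y)$, this proves (3.5). $\square$

### 3.2. Proof of Theorem 2.2

Let $\bar\Phi(x)=n^{-1}\sum_jd_M(x,X_j)^k$. Each summand is Lipschitz in $x$. Hoeffding's inequality, applied to the pairs of a net, gives w.o.p.

$$|(\bar\Phi-\Phi)(x)-(\bar\Phi-\Phi)(x')|\le C\frac{\ln n}{\sqrt n}\Big(\|x-x'\|+\frac1n\Big)\quad\text{for all }x,x'\in M. \tag{3.6}$$

By (A) and compactness, $c\|x-x^*\|^2\le\Phi(x)-\Phi(x^*)\le C\|x-x^*\|^2$ on $M$. Let $E\le1$ bound the errors on the distances. Compare $\hat x_n$ with the observation nearest to $x^*$. By (3.6),

$$\|\hat x_n-x^*\|^2\le C\big(E+\rho_n^2+n^{-1}\ln^2n\big). \tag{3.7}$$

By (3.1) and (3.5), the right-hand side is $\mathcal O(h^2)$ w.o.p., uniformly over $I$. $\square$

### 3.3. Three lemmas for the lower bound

The first lemma says that, on a smooth model, the error on the distances hardly changes when the starting point moves by $\mathcal O(h)$. See [14] for the Riemannian facts used in its proof.

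**Lemma 3.1.** *Let $M$ be $\mathcal C^\infty$ and let $q$ be Lipschitz, uniformly in $n$. Fix $x_0\in M$, $K>0$ and a compact set $Y$ disjoint from $x_0$ and its cut locus. Then, w.o.p.,*

$$T_\varrho(x,y)-d_M(x,y)=T_{\varrho'}(x',y)-d_M(x',y)+o(h^2),$$

*uniformly over $y\in Y$, over $x,x'$ within $Kh$ of $x_0$, and over $\varrho,\varrho'\in I$ with $|\varrho/\varrho'-1|\le Kh$.*

*Proof.* Fix $x,x',y,\varrho,\varrho'$. Let $\gamma$ be the minimizing geodesic from $x$ to $y$, and put $l=d_M(x,y)$ and $l'=d_M(x',y)$. By continuity of the cut time, $\gamma$ remains minimizing up to a point $y^+$ at a fixed small distance $\tau$ beyond $y$.

*The shortest chain stays within $Ch$ of $\gamma$.* By (3.2) and (3.5), each of its vertices $z$ satisfies $d_M(x,z)+d_M(z,y)\le l+Ch^2$. Hence

$$d_M(z,y)+\tau-d_M(z,y^+)\le Ch^2.$$

Let $\psi$ be the turning angle at $y$ of the broken geodesic $zyy^+$. By Toponogov's hinge comparison, cutting this corner saves at least $c\min(d_M(z,y),\tau)\psi^2$. Thus $d_M(z,y)\psi\le Ch$. The claim follows because $\exp_y$ is Lipschitz on bounded sets.

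*Moving the chain.* Let $F_x(t,v)$, with $t\in\mathbb R$ and $v\in\mathbb R^{d-1}$, be Fermi coordinates in a fixed-width neighbourhood of $\gamma$, with $F_x(t,0)=\gamma(t)$. Locally they depend smoothly on $(x,y)$. The metric in these coordinates is $\mathrm{Id}+\mathcal O(|v|^2)$. Taylor's formula at the midpoint $(t,v)$ of $[a,b]$ gives

$$\frac{\|F_x((1-\kappa)a)-F_x((1-\kappa)b)\|^2}{(1-\kappa)^2}=|a-b|^2+\mathcal O\big(|a-b|^2(|v|^2+|a-b|^2)\big).$$

This holds for all values of the parameters $x$ and $\kappa$, with $\kappa$ small. By smoothness, the derivatives of the remainder in $(x,\kappa)$ obey the same bound.

Take $\kappa=K'h$ with $K'$ large, and let $\Psi(z)=F_{x'}((1-\kappa)F_x^{-1}(z))$. Within $Ch$ of $\gamma$, the map $\Psi$ multiplies chords of length at most $Ar$ by $(1-\kappa)(1+\mathcal O(h^3))$. It therefore sends the shortest $\varrho$-chain to a $\varrho'$-chain from $x'$ to $\Psi(y)$. The point $\Psi(y)$ lies on the geodesic from $x'$ to $y$, at distance $l'-(1-\kappa)l\in[0,Ch]$ from $y$.

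*Coupling.* The map $\Psi$ moves points by $\mathcal O(h)$ and has Jacobian $1+\mathcal O(h)$. Delete the points of $\mathcal P$ near $\gamma$ independently, with probability $Ch$. For $C$ large, the images of the remaining ones have intensity at most $nq$. They can be completed to a process $\mathcal P'$ with the same law as $\mathcal P$.

The chain has $\mathcal O(1/r)$ vertices, of which $\tilde{\mathcal O}(h/r)$ are deleted w.o.p. Proposition 3.1 and (3.3), applied to $\mathcal P'$, give w.o.p.

$$T'_{\varrho'}(x',y)-l'\le(1-\kappa)(T_\varrho(x,y)-l)+\tilde{\mathcal O}(h^3).$$

By (3.4) and (3.5),

$$\mu_{\varrho'}(x',y)-l'\le\mu_\varrho(x,y)-l+\tilde{\mathcal O}(h^3+h^2\sqrt r).$$

The reverse inequality follows by symmetry. Finally, apply (3.4) on nets of points and on a grid of radii with ratio $1+h$. The other points and radii are covered by (3.3) and monotonicity. $\square$

The cut locus is closed and has measure zero. If the $X_j$ have a bounded density, we can therefore choose $Y$ so that, w.o.p., an arbitrarily small proportion of them lies outside $Y$. For these observations we use (3.5). With (3.1) and (3.6), we obtain w.o.p., for the same $x,x',\varrho,\varrho'$,

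$$\frac1n\sum_jT_\varrho(x,X_j)^k-\frac1n\sum_jT_{\varrho'}(x',X_j)^k=\Phi(x)-\Phi(x')+o(h^2). \tag{3.8}$$

Here $\Phi$ is defined by the law of the $X_j$. Their density need not equal $q$ or be Lipschitz, and they need not be independent of $\mathcal P$.

The second lemma shows that a larger density shortens paths by an amount of order $\sigma^2$. Let $\mathcal P$ have constant intensity $n\lambda$ on $\mathbb R^d$, with $\lambda$ in a compact subset of $(0,\infty)$. Propositions 3.1 and 3.2 and inequality (3.5) hold on bounded sets, with the same proofs. Fix $\varrho\in I$, and define $\Gamma(\lambda)$ by

$$\mu_\varrho(0,\ell e_1)=(1+\Gamma(\lambda))\,\ell .$$

**Lemma 3.2.** *Assume $r\le\sigma$. Then $0\le\Gamma(\lambda)\le C\sigma^2$ and, w.o.p.,*

$$T_\varrho(x,y)=(1+\Gamma(\lambda)+o(\sigma^2))\,\ell \tag{3.9}$$

*for all $x,y$ in a fixed bounded set with $|x-y|=\ell$. Moreover, for each $\alpha>0$ there is $c>0$ such that $\Gamma(\lambda)-\Gamma((1+\alpha)\lambda)\ge c\sigma^2$ for large $n$. All this is uniform in $\varrho$ and $\lambda$.*

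*Proof.* The first assertions follow from (3.4), (3.5), invariance under isometries and a net.

The shortest chain from $0$ to $\ell e_1$ has at least $m=\lfloor\ell/(2\varrho)\rfloor$ interior vertices. Let $v_i\in\mathbb R^{d-1}$ be the component of its $i$th step orthogonal to $e_1$. Consider all the $\varrho$-chains from $0$ through $m$ distinct points of $\mathcal P$ for which $\sum_{i\le m}|v_i|^2\le c_1mr^2\sigma^2$. By the Mecke formula, their expected number is at most

$$e^m\Big(2\varrho n\lambda\int_{\mathbb R^{d-1}}e^{-|v|^2/(c_1r^2\sigma^2)}\,\mathrm dv\Big)^m\le\big(2eA\lambda(\pi c_1)^{(d-1)/2}\big)^m .$$

For $c_1$ small this is at most $2^{-m}$, so w.o.p. there is no such chain.

Now multiply the last $d-1$ coordinates by $t=(1+\alpha)^{-1/(d-1)}$. The image of $\mathcal P$ has intensity $n(1+\alpha)\lambda$. No step becomes longer, and the $i$th step is shortened by at least $(1-t^2)|v_i|^2/(2\varrho)$. The total gain is at least $c\sigma^2\ell$. Applying (3.9) to both processes completes the proof. $\square$

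We now describe the fans. For $0<R<1$, let

$$S_R=\{z\in\mathbb R^d:\ R<|z_1|<2R,\ |z_i|<R\text{ for }i\ge2\}\subset\mathcal B(0,2dR),\qquad \varphi(z)=z_2/z_1 .$$

A *cutoff* is a function $\chi(z)=\chi_0(z/R)$, where $\chi_0$ is smooth, takes values in $[0,1]$ and has compact support in $S_1$. A fan is a function $\chi\, b(\varphi/\varepsilon)$, where $b$ is $1$-periodic and $\varepsilon$ is small. The function $\varphi$ is constant along rays from the origin. By contrast, an almost straight curve starting beside the origin only sees the mean of $b$.

**Lemma 3.3.** *Let $b:\mathbb R\to[0,1]$ be continuous and $1$-periodic, with mean $\bar b$. Let $0<s\le R/10$ and $|x-se_2|\le s/10$. Let $\gamma$ be a unit-speed curve from $x$ to $z$, of length at most $\min(4dR,\,|z-x|+R\nu^2)$, where $\nu>0$. Then*

$$\Big|\int\chi(\gamma)\big(b(\varphi(\gamma)/\varepsilon)-\bar b\big)\,\mathrm dt\Big|\le\frac{CR^2(\varepsilon+\nu)}{s},$$

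*where $C$ depends only on $d$ and $\chi_0$.*

*Proof.* We may assume that $\gamma$ meets $S_R$ and that $R\nu\le cs$ with $c$ small, since otherwise the bound is trivial. Let $u=(z-x)/|z-x|$. Then

$$\int|\dot\gamma-u|^2\le2R\nu^2,\qquad\int|\dot\gamma-u|\le CR\nu,\qquad|\gamma(t)-x-tu|\le CR\nu. \tag{3.10}$$

Since $\gamma$ meets $S_R$, we have $|u_1|\ge c$ and $|u_2|\le2|u_1|$. The number $\omega=x_1u_2-x_2u_1$ therefore satisfies $cs\le|\omega|\le2s$. Inside $S_R$,

$$\gamma_1^2\,\frac{\mathrm d}{\mathrm dt}\varphi(\gamma)=\gamma_1\dot\gamma_2-\gamma_2\dot\gamma_1=\omega+\mathcal O(R\nu+R|\dot\gamma-u|). \tag{3.11}$$

Let $B$ be a primitive of $b-\bar b$ with $|B|\le1$. By (3.10) and (3.11), the integral in the statement, multiplied by $\omega$, equals

$$\varepsilon\int\chi(\gamma)\gamma_1^2\,\frac{\mathrm d}{\mathrm dt}B(\varphi(\gamma)/\varepsilon)\,\mathrm dt+\mathcal O(R^2\nu).$$

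An integration by parts bounds the first term by $C\varepsilon R^2$. $\square$

From now on, $\chi_0$ is even and equals $1$ on $\{1.1\le|z_1|\le1.9,\ |z_i|\le\frac12\text{ for }i\ge2\}$.

### 3.4. Proof of Theorem 2.3

Let $\mathbb T=(\mathbb R/8\mathbb Z)^d$. Take a smooth simple closed plane curve of length $8$, parametrized by arc length and straight on $[-1,1]$. The product of $d$ copies is an isometric embedding $\iota_0:\mathbb T\to\mathbb R^{2d}$, which is affine on $[-1,1]^d$.

A *model* is a pair $(w,p)$. Here $p$ is a continuous positive probability density on $\mathbb T$, and $w:\mathbb T\to\mathbb C$ is a $\mathcal C^2$ function for which the metric $g=|\mathrm dz|^2+|\mathrm dw|^2$ is also $\mathcal C^2$. It defines

$$M=(\iota_0,w)(\mathbb T)\subset\mathbb R^{2d+2},\qquad f=p/\sqrt{\det g},$$

and these satisfy (H). We identify $M$ with $\mathbb T$, and write $\Phi_{g,p}$ for $\Phi$. The distance between two models is

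$$\|w-w'\|_{\mathcal C^2}+\|g-g'\|_{\mathcal C^2}+\|p-p'\|_\infty .$$

We must check that (A) survives small perturbations in spite of the cut locus.

**Lemma 3.4.** *If $g$ is sufficiently $\mathcal C^2$-close to the flat metric and $p$ is continuous, then $\Phi_{g,p}\in\mathcal C^2(\mathbb T)$. The map $(g,p)\mapsto\Phi_{g,p}$ is continuous from $\mathcal C^2\times\mathcal C^0$ to $\mathcal C^2$.*

*Proof.* Lift $g$ to $\mathbb R^d$, with distance $\tilde d$. The geodesic equation has $\mathcal C^1$ coefficients. On bounded sets, its flow is therefore $\mathcal C^1$ and depends continuously on $g$ in the $\mathcal C^1$ norm. For $|v|\le20d$, the map $(x,v)\mapsto(x,\exp_xv)$ is $\mathcal C^1$-close to $(x,x+v)$, and so is a diffeomorphism onto its image. By the first variation formula, $\tilde d^{\,2}$ is $\mathcal C^2$ on $\{|x-y|\le10d\}$, and depends continuously on $g$ in that norm.

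Using a partition of unity, we may work locally in $(x,y)$. There $d_M^k=U:=\min_iU_i$, for finitely many functions $U_i(x,y)=\tilde d(x,y+8m_i)^k$ with distinct $m_i\in\mathbb Z^d$.

Where several $U_i$ realize the minimum, their differentials in $y$ have the same $g$-norm. They are distinct, because a geodesic is determined by its length and final velocity. No three of them are collinear, since they lie on an ellipsoid. For each $x$, the set where two of the $U_i$ are minimal thus lies in a hypersurface, and the set where three are minimal lies in a submanifold of codimension $2$.

The gradient of $U$ is bounded, so sets of codimension at least $2$, including the diagonal, do not contribute to its distributional derivative. The distributional Hessian of $\int Up\,\mathrm dy$ is therefore

$$\sum_i\int_{\{U_i=U\}}\nabla_x^2U_i\;p\,\mathrm dy-\sum_{i<j}\int_{\{U_i=U_j=U\}}\frac{(\nabla_x(U_i-U_j))^{\otimes2}}{|\nabla_y(U_i-U_j)|}\;p\,\mathrm d\mathcal H^{d-1}(y).$$

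Each term is continuous in $(x,g,p)$. Indeed, the hypersurfaces are locally graphs which vary continuously in $\mathcal C^1$. By the codimension statements, the indicators of the domains converge almost everywhere. Finally, $|\nabla_x^2U_i|\le C|x-y|^{-1}$ near the diagonal, and this is uniformly integrable since $d\ge2$. A function whose distributional Hessian is continuous is $\mathcal C^2$. $\square$

Let $\zeta_0$ be a smooth radial probability density, supported in $\mathcal B(0,\frac18)$ and constant near $0$. For the flat metric, its function $\Phi$ is even, has a positive definite Hessian on $\mathcal B(0,1)$, and is minimal only at $0$. Let $\mathfrak m_0$ be the model with $w=0$ and $p=(1-t)\zeta_0+t8^{-d}$, for a small $t>0$. Its minimizer is $0$, by symmetry.

By Lemma 3.4, there is $\eta_0>0$ such that all models within $\eta_0$ of $\mathfrak m_0$ satisfy (A), and

$$p\ge c,\qquad x^*\in\mathcal B(0,\tfrac14),\qquad c\,\mathrm{Id}\le\nabla^2\Phi\le C\,\mathrm{Id}\ \text{ on }\mathcal B(0,\tfrac12). \tag{3.12}$$

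Call a model *regular* if it is $\mathcal C^\infty$, lies at distance less than $\eta_0$ from $\mathfrak m_0$, and has $w=0$ and $p$ constant near its minimizer. The model $\mathfrak m_0$ is regular. The next proposition is proved in Sections 3.5 and 3.6.

**Proposition 3.3.** *Let a regular model, $A>1$ and $\eta>0$ be given. There is $c_*>0$ with the following property. For infinitely many $n$, there is a regular model within $\eta$ of the given one, with minimizer $x^{**}$, under which, with probability at least $1-\eta$,*

$$\inf_{|x-x^{**}|\le c_*h}\hat\Phi_\varrho(x)>\Big(1+\frac1n\Big)\min_i\hat\Phi_{\varrho'}(X_i)\quad\text{for all }\varrho,\varrho'\in I\text{ with }|\varrho/\varrho'-1|\le h. \tag{3.13}$$

*If $\liminf r_n/\sigma_n=0$, the function $w$ is left unchanged.*

We construct $\mathfrak m_j$ from $\mathfrak m_{j-1}$ by this proposition, with $A=2j$ and some $\eta_j\le2^{-j}$. Let $c_j$ be the resulting constant. We choose the sample size $n_j>n_{j-1}$ so large that $c_j\ge ja_{n_j}$. The models converge to a model $\mathfrak m_\infty$ within $\eta_0$ of $\mathfrak m_0$, which thus satisfies (H) and (A).

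The numbers $\eta_{j+1},\eta_{j+2},\dots$ are chosen after $n_j$. We can therefore make $\mathfrak m_\infty$ so close to $\mathfrak m_j$ that, for $n=n_j$:

- the two laws of the sample on $\mathbb T^n$ are within $2^{-j}$ in total variation;
- the two minimizers are within $c_jh/2$ of each other;
- all chord lengths agree up to a factor $e^{\pm\xi}$, where $e^{2k\xi}\le1+1/n$.

The last property gives, with superscripts indicating the model,

$$e^{-k\xi}\,\hat\Phi^{(j)}_{\varrho e^{\xi}}\le\hat\Phi^{(\infty)}_\varrho\le e^{k\xi}\,\hat\Phi^{(j)}_{\varrho e^{-\xi}}.$$

By (3.13), the following holds under $\mathfrak m_\infty$ with probability at least $1-2^{1-j}$. For all $\varrho\in I_{n_j}(j)$, every minimizer $\hat x_{n_j}(\varrho)$ is at flat distance at least $c_jh_{n_j}/2\ge ja_{n_j}h_{n_j}/2$ from $x^*$. Flat and ambient distances are comparable, so the Borel–Cantelli lemma proves the theorem. $\square$

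### 3.5. Proof of Proposition 3.3 for small radii

Assume $\liminf r_n/\sigma_n=0$, and restrict $n$ to a subsequence on which $r=o(\sigma)$. Let $w=0$ and $p=\lambda$ on $\mathcal B(x^*,R_0)$, with $R_0\le\frac18$. In this ball, chords and geodesic distances are both Euclidean.

**The perturbation.** Fix a small $\alpha>0$, depending on $\eta$. Two further small constants, $c_0$ and then $R$, are chosen below. The constants $c,C$ do not depend on $R$. Put

$$s=R^{3/4}\sigma,\qquad\varepsilon=c_0\sigma,\qquad\tau=R^{1/4},$$

and translate the coordinates so that $x^*=se_2$. Let $b$ be smooth and $1$-periodic, with values in $[0,1]$, equal to $1$ on $\mathbb Z+[-\tau,\tau]$ and to $0$ outside $\mathbb Z+[-2\tau,2\tau]$. Keep $w$, and set

$$G=\chi\,b(\varphi/\varepsilon),\qquad p'=(p+\alpha\lambda G)/Z,$$

where $Z$ normalizes $p'$. Then $\|p'-p\|_\infty\le C\alpha$.

The function $x\mapsto\int|x-y|^kG(y)\,\mathrm dy$ is even. Its Hessian on $\mathcal B(0,R/2)$ is at most $CR^{d+k-2}\le CR$. Hence $|\nabla\Phi_{g,p'}(x^*)|\le CRs$, and (3.12) gives, for small $R$,

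$$|x^{**}-x^*|\le s/20. \tag{3.14}$$

In particular, the new model is regular.

Let $\mathcal P$ have intensity $np/Z$ on $\mathbb T$. Add an independent process of intensity $n\alpha\lambda/Z$ on $\mathcal B(x^*,R_0)$ to obtain $\mathcal P''$. Keep each added point $z$ with probability $G(z)$ to obtain $\mathcal P'$, whose intensity is $np'$. The sample is $\mathcal P'$, conditioned on its cardinality. Let $T$ and $T'\le T$ be the distances defined by $\mathcal P$ and $\mathcal P'$. All the following estimates hold w.o.p.

**Paths from a neighbourhood of $x^*$ gain little.** We claim that

$$T'_\varrho(x,y)\ge T_\varrho(x,y)-CR^{5/4}\sigma^2\quad\text{for }|x-x^*|\le s/10,\ y\in M,\ \varrho\in I. \tag{3.15}$$

View the shortest $\mathcal P'$-chain as a polygonal curve. Let $z$ be a point of this curve in $\mathcal B(x^*,R_0/2)$. By minimality and Proposition 3.1, the portion from $x$ to $z$ has length at most $T_\varrho(x,z)+\Delta$.

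Let $\gamma$ be the portion up to the first point $z$ with $|z-x|=3dR$. If there is no such point, let $\gamma$ be the whole curve and $z=y$. By (3.5), the length of $\gamma$ is at most $|z-x|+CR\sigma^2$, and the rest of the curve avoids $S_R$.

Cut $\gamma$ into pieces of length $\ell$, the last one possibly shorter. Call a piece *bad* if it contains a vertex from $\mathcal P'\setminus\mathcal P$. Apply (3.10) and (3.11) with $\nu=C\sigma$. By the Cauchy–Schwarz inequality, $\varphi$ varies along a bad piece by at most $C(R)\sigma\sqrt\ell=o(\varepsilon)$.

Let $\tilde\chi$ be a cutoff equal to $1$ near the support of $\chi$. Let $\tilde b$ be as in Lemma 3.3, equal to $1$ on $\mathbb Z+[-3\tau,3\tau]$ and with mean at most $8\tau$. Then $\tilde\chi\,\tilde b(\varphi/\varepsilon)=1$ on every bad piece. By Lemma 3.3, the bad pieces have total length at most

$$CR\tau+CR^2\sigma/s\le CR^{5/4}.$$

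Replace each bad piece by a shortest $\mathcal P$-chain between its endpoints. Then remove these endpoints, except $x$ and $y$, by Proposition 3.1. By (3.5), the cost is at most $C\sigma^2\ell$ per piece. This proves (3.15).

**Paths from the origin gain more.** Let $Y_0=\mathcal B(x^*+R_0e_1/2,R_0/100)$. We claim that, for each $\varrho$ in a grid of radii with ratio $1+h$,

$$T'_\varrho(x,y)\le T_\varrho(x,y)-cR\sigma^2\quad\text{for }|x|\le r,\ y\in Y_0. \tag{3.16}$$

Put $\Gamma_0=\Gamma(\lambda/Z)$ and $\Gamma_1=\Gamma((1+\alpha)\lambda/Z)$. By Lemma 3.2, $\Gamma_0-\Gamma_1\ge c\sigma^2$. By (3.5), the shortest $\mathcal P$-chain stays within $C\sigma$ of $[x,y]$. Let $z$ be the first point of its polygonal curve with $|z-x|=3R$. Then $|z_i|\le z_1/10$ for $i\ge2$.

We use a block decomposition, as is usual in first-passage percolation (see [10]). Cut the portion from $x$ to $z$ each time it reaches distance $\ell$ from the previous cut. There are at least $3R/\ell-1$ complete pieces. By (3.9), the portion has length at least

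$$3R(1+\Gamma_0)-o(\sigma^2). \tag{3.17}$$

Change $z_2$ by at most $\varepsilon z_1$ to obtain a point $\tilde z$ with $\varphi(\tilde z)\in\varepsilon\mathbb Z$. Let $P$ and $Q$ be the points of $[0,\tilde z]$ with first coordinates $5R/4$ and $7R/4$. They lie within $C(\varepsilon R+r)$ of $[x,z]$. The polygon $xPQz$ therefore has length at most $3R+CR\varepsilon^2+o(\sigma^2)$.

Cut its three sides into segments of length $\ell$, leaving three remainders. For a segment of $[P,Q]$, the shortest $\mathcal P''$-chain stays within $C\sigma\ell$ of that segment. There $G=1$, so it is also a $\mathcal P'$-chain. For the other segments and the remainders, use $\mathcal P$-chains. Each junction costs at most $\Delta=o(\sigma^2\ell)$. By (3.5) and (3.9),

$$T'_\varrho(x,z)\le3R(1+\Gamma_0)-\tfrac12R(\Gamma_0-\Gamma_1)+CRc_0^2\sigma^2+o(\sigma^2).$$

Choose $c_0$ small, compare with (3.17), and follow the original chain after $z$. This proves (3.16).

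**Conclusion.** Take an observation $X_i$ with $|X_i|\le r$, and a point $x$ with $|x-x^{**}|\le s/20$. By (3.14), inequality (3.15) applies to $x$. Round $\varrho'$ down to the grid, which can only increase $\hat\Phi_{\varrho'}$. A proportion at least $c$ of the sample lies in $Y_0$. For these destinations we use (3.16), and for the others $T'\le T$.

The process $\mathcal P$ has a smooth intensity, so (3.8) applies to $T$. Also, $\Phi_{g,p'}(X_i)-\Phi_{g,p'}(x)\le Cs^2$ by (3.12). Altogether,

$$\hat\Phi_\varrho(x)-\hat\Phi_{\varrho'}(X_i)\ge\big(cR-CR^{5/4}-CR^{3/2}-o(1)\big)\sigma^2 .$$

Fix $R$ so small that the coefficient is positive. Since $\sigma\sim h$, $nh^2\to\infty$ and $\hat\Phi_{\varrho'}(X_i)\le C$, we obtain (3.13) with $c_*=R^{3/4}/40$. $\square$

### 3.6. Proof of Proposition 3.3 for large radii

Assume now that $\liminf r_n/\sigma_n>0$, so that $h\le Cr$. Translate the coordinates so that $x^*=0$. Fix $R\le1/(32d)$ such that $w=0$ and $p$ is constant on $\mathcal B(0,4dR)$. Constants may now depend on $R$.

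**The perturbation.** We choose, in this order, a small $\alpha$, a large $K$ and a small $\delta$. Put $\varepsilon=\delta r$ and $s=K\varepsilon$. We add to $w$ a spiral of the kind introduced by Nash [12]:

$$w'=w+\varepsilon V\exp(\mathrm iz_1/\varepsilon),\qquad V=\alpha\varepsilon\chi\cos(\pi\varphi/\varepsilon).$$

The two summands have disjoint supports, so

$$g'=g+V^2\,\mathrm dz_1^2+\varepsilon^2(\mathrm dV)^2 .$$

We have $\|w'-w\|_{\mathcal C^2}+\|g'-g\|_{\mathcal C^2}\le C\alpha$, and we fix $\alpha$ small in terms of $\eta$ and the given model. The distances $d_g$ and $d_{g'}$ satisfy $d_g\le d_{g'}\le(1+C\varepsilon^2)d_g$. Hence

$$\Theta(x):=\Phi_{g',p}(x)-\Phi_{g,p}(x)=\int k\,d_g^{k-1}\,(d_{g'}-d_g)(x,y)\,p(y)\,\mathrm dy+\mathcal O(\varepsilon^4).$$

We show that $\Theta$ varies by at least a constant times $\varepsilon^2$ between $0$ and $se_2$.

Let $b(t)=\cos^2(\pi t)$, whose mean is $\frac12$. For $y\ne0$ outside the $g$-cut locus of $0$, let $u=u(y)$ be the initial direction of the minimizing $g$-geodesic from $0$ to $y$. Regarding $\chi$ as a function on $\mathbb R^d$, put

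$$J(y)=u_1^2\int_0^{d_g(0,y)}\chi(tu)^2\,\mathrm dt,\qquad\Lambda=\int k\,d_g(0,y)^{k-1}J(y)\,p(y)\,\mathrm dy .$$

**A lower bound on $\Theta(se_2)$.** Fix such a point $y$. Follow a minimizing $g'$-geodesic from $se_2$ to $y$ until it ends or reaches distance $3dR$ from its start. Let $\gamma$ be this portion, parametrized by Euclidean arc length. Its length exceeds its chord by $\mathcal O(\varepsilon^2)$, so Lemma 3.3 applies with $\nu=C\varepsilon$ and the cutoff $\chi^2$.

As $n\to\infty$, the geodesic converges to the unique minimizing $g$-geodesic from $0$ to $y$. By (3.10), $\int|\dot\gamma-u(y)|\to0$. Comparing the $g'$-length of the geodesic with its $g$-length, we get

$$(d_{g'}-d_g)(se_2,y)\ge\frac{\alpha^2\varepsilon^2}2\int\chi(\gamma)^2\,b(\varphi(\gamma)/\varepsilon)\,\dot\gamma_1^2\,\mathrm dt-C\varepsilon^4\ge\frac{\alpha^2\varepsilon^2}4\Big(J(y)-\frac CK-o(1)\Big).$$

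By Fatou's lemma,

$$\liminf_{n\to\infty}\ \varepsilon^{-2}\Theta(se_2)\ge\alpha^2\Lambda/4-C/K. \tag{3.18}$$

**An upper bound on $\Theta(0)$.** A minimizing $g$-geodesic from $0$ meets $S_R$ only along a ray. There $\varphi$ is constant, so the derivative of $V$ is $\mathcal O(\varepsilon)$. Using this geodesic as a competitor,

$$(d_{g'}-d_g)(0,y)\le\tfrac12\alpha^2\varepsilon^2\,b(\varphi(u)/\varepsilon)J(y)+C\varepsilon^4. \tag{3.19}$$

For $y\in Y_1=\mathcal B(3Re_1,R/10)$ we do better by bending the ray. For bounded $\kappa$, consider

$$\gamma(t)=ty+\kappa\varepsilon\,t(1-t)e_2,\qquad0\le t\le1.$$

Its Euclidean length is at most $|y|+C\kappa^2\varepsilon^2$, and $\varphi(\gamma(t))=\varphi(y)+\kappa\varepsilon(1-t)/y_1$. The derivative of $V$ along it is still $\mathcal O(\varepsilon)$. Evaluating $b$ and $b'$ at $\varphi(y)/\varepsilon$, we obtain

$$\varepsilon^{-2}(d_{g'}-d_g)(0,y)\le\tfrac12\alpha^2\big(b\,J(y)+\kappa\,b'J_1(y)\big)+C\kappa^2+C\varepsilon,$$

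where

$$J_1(y)=\frac{y_1}{|y|}\int_0^1\chi(ty)^2(1-t)\,\mathrm dt\ge c.$$

Take $\kappa=-\kappa_0\alpha^2b'$, with $\kappa_0$ a small constant. On $Y_1$, this improves (3.19) by $c\alpha^4\varepsilon^2(b')^2$, up to $\mathcal O(\varepsilon^3)$.

Under $p$, the law of $\varphi(u(y))$ is absolutely continuous, as one sees in polar coordinates at $0$. It does not depend on $n$. The functions $b$ and $(b')^2$ are trigonometric polynomials, so the Riemann–Lebesgue lemma allows us to replace them by their means. Thus

$$\limsup_{n\to\infty}\ \varepsilon^{-2}\Theta(0)\le\alpha^2\Lambda/4-c\alpha^4. \tag{3.20}$$

Fix $K$ so large that (3.18) and (3.20) give $\Theta(se_2)-\Theta(0)\ge c\alpha^4\varepsilon^2$ for large $n$. By the mean value theorem, there is $\bar x\in[0,se_2]$ with

$$|\nabla\Theta(\bar x)|\ge c_1\varepsilon .$$

The constant $c_1$, like $c_2$ and $c_3$ below, does not depend on $\delta$.

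**Moving the minimum to $\bar x$.** Let $\zeta\ge0$ be smooth, radial, nonzero and supported in $\{R/4<|y|<R/2\}$. For $v\in\mathbb R^d$, put $p'(y)=p(y)+\langle v,y\rangle\zeta(y)$. On $\mathcal B(0,R/2)$, this adds the same function

$$x\mapsto\int|x-y|^k\langle v,y\rangle\zeta(y)\,\mathrm dy$$

to both $\Phi_{g,p}$ and $\Phi_{g',p}$. Its gradient is linear in $v$, continuous in $x$, and equal to $-cv$ at $x=0$. We can therefore choose $v=\mathcal O(s)$ so that $\nabla\Phi_{g,p'}(\bar x)=0$. By (3.12), $\bar x$ is then the minimizer of $\Phi_{g,p'}$.

The new model is $(w',p')$. We have $\nabla\Phi_{g',p'}(\bar x)=\nabla\Theta(\bar x)$ and $|\Phi_{g',p'}-\Phi_{g,p'}|\le C\varepsilon^2$. By (3.12), its minimizer satisfies

$$2c_2\varepsilon\le|x^{**}-\bar x|\le C\varepsilon .$$

The new model is therefore regular, and

$$\Phi_{g,p'}(x)-\Phi_{g,p'}(\bar x)\ge c_3\varepsilon^2\quad\text{whenever }|x-x^{**}|\le c_2\varepsilon. \tag{3.21}$$

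**The graph does not see the wrinkles.** Draw the sample on $\mathbb T$ from $p'$. Let $T$ and $T'$ be its graph distances for the embeddings given by $w$ and $w'$.

Consider a chord of length $t=\mathcal O(r)$ in the first embedding. In the second, it acquires an orthogonal component of length at most $C\min(\varepsilon^2,\varepsilon t)$. Its length thus increases by an amount between $0$ and $C\varepsilon^3$. Since $\varepsilon^3=o(hr)$ and shortest chains have $\mathcal O(1/r)$ steps, w.o.p.

$$T_\varrho\le T'_\varrho\le T_{(1-h)\varrho}+C\varepsilon^3/r=T_{(1-h)\varrho}+C\delta\varepsilon^2\quad\text{for all }\varrho\in I.$$

The first embedding is smooth and fixed, and $p'$ is Lipschitz uniformly in $n$. Hence (3.8) applies to $T$, with $\Phi=\Phi_{g,p'}$. Let $X_i$ be the observation nearest to $\bar x$, so that $|X_i-\bar x|=o(r)$. By (3.21), w.o.p. and for all $|x-x^{**}|\le c_2\varepsilon$,

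$$\hat\Phi_\varrho(x)-\hat\Phi_{\varrho'}(X_i)\ge(c_3-C\delta)\varepsilon^2-o(h^2).$$

Fix $\delta\le c_3/(2C)$. Since $\varepsilon\ge c\delta h$, inequality (3.13) follows as in Section 3.5. $\square$

### 3.7. Proofs of Corollaries 2.1 and 2.2

Under (H), Penrose's strong law [13, Theorem 5.1] states that $n\omega_dL_n^d/\ln n\to1/\min f$ a.s., where $\omega_d$ is the volume of the unit ball. Since $M$ is connected, $L_n\le\theta_n\le2\rho_n$. Moreover, $\rho_n=\mathcal O((\ln n/n)^{1/d})$ a.s., by [2, Section 3.2].

Both radii of Corollary 2.1 are thus a.s. of the exact order of $r_n=(\ln n/n)^{2/(3d)}$, which satisfies (2.1). For this sequence, $\sigma_n=(n\ln^2n)^{-1/(3(d-1))}$. Hence $h_n\sim r_n$ if $d=2$, and $h_n\sim\sigma_n$ if $d\ge3$. In both cases $h_n\sim v_n$, and Corollary 2.1 follows from Theorems 2.2 and 2.3.

The choice $r_n=n^{-1/(2d-1)}$ satisfies (2.1) and gives $\sigma_n=r_n$. Corollary 2.2 then follows from the same two theorems and (3.1). $\square$

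## References

[1] Aamari, E., Berenfeld, C. and Levrard, C. (2023). Optimal reach estimation and metric learning. *Ann. Statist.* **51,** 1086–1108.

[2] Aaron, C. and Bodart, O. (2018). Convergence rates for estimators of geodesic distances and Fréchet expectations. *J. Appl. Prob.* **55,** 1001–1013.

[3] Arias-Castro, E. and Chau, P. A. (2020). Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.

[4] Arias-Castro, E., Javanmard, A. and Pelletier, B. (2020). Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *J. Mach. Learn. Res.* **21.**

[5] Arias-Castro, E. and Le Gouic, T. (2019). Unconstrained and curvature-constrained shortest-path distances and their approximation. *Discrete Comput. Geom.* **62,** 1–28.

[6] Bernstein, M., de Silva, V., Langford, J. C. and Tenenbaum, J. B. (2000). Graph approximations to geodesics on embedded manifolds. Tech. Rep., Stanford University.

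[7] Díaz, J., Mitsche, D., Perarnau, G. and Pérez-Giménez, X. (2016). On the relation between graph distance and Euclidean distance in random geometric graphs. *Adv. Appl. Prob.* **48,** 848–864.

[8] Dubin, K., Gorski, C. and Michelen, M. (2026). The geometry of the giant component of random geometric graphs. arXiv:2606.01627.

[9] Groisman, P., Jonckheere, M., Serres, J. and Sued, M. (2026). $K$-means with learned metrics. arXiv:2603.14601.

[10] Howard, C. D. and Newman, C. M. (2001). Geodesics and spanning trees for Euclidean first-passage percolation. *Ann. Prob.* **29,** 577–623.

[11] McPherson, I. and Maggioni, M. (2026). Computing Fréchet means on unknown submanifolds of Riemannian manifolds. arXiv:2610.22592.

[12] Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. Math.* **60,** 383–396.

[13] Penrose, M. D. (1999). A strong law for the largest nearest-neighbour link between random points. *J. London Math. Soc.* **60,** 951–960.

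[14] Sakai, T. (1996). *Riemannian Geometry.* American Mathematical Society, Providence, RI.

[15] Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* **81,** 73–205.

[16] Tenenbaum, J. B., de Silva, V. and Langford, J. C. (2000). A global geometric framework for nonlinear dimensionality reduction. *Science* **290,** 2319–2323.
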